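\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\begin{document}
\title{Smoothed signed rank tests and the highest kernel order
that keeps their asymptotic level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how far the order of the kernel can be raised in the smoothed tests of Maesono, Moriyama and Lu. The critical value does not depend on the data, and we require that the size, taken over all symmetric densities, tends to the nominal level. For the smoothed Wilcoxon's signed rank test the answer is six. We construct an explicit sixth-order kernel which keeps the level. We also prove that the level is exceeded, for every sequence of nonrandom bandwidths, by each bounded, integrable, symmetric kernel whose Fourier transform is $1+o(\xi^6)$ at the origin. For the new kernel and a bounded density with a bounded fifth derivative, a distribution-free Edgeworth expansion with residual term $o(n^{-1})$ holds for bandwidths $cn^{-d}$ with $\frac16<d<\frac12$, whereas the earlier result required $d>\frac14$. No kernel which keeps the level and has a finite sixth absolute moment allows $0<d\leq\frac16$. For the smoothed sign test, the kernel condition that was used to remove the density from the expansion always makes the limiting size exceed the level.
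\end{abstract}

\section{Introduction}

Let $X_1,\cdots,X_n$ be independent observations from $F(x-\theta)$, where $F$ belongs to the class $\mathcal F$ of distribution functions with a density $f$ symmetric about $0$. We want to test $H_0:\theta=0$ against $H_1:\theta>0$. The sign test and Wilcoxon's signed rank test are valid for every $F\in\mathcal F$, but their null distributions are discrete. Smoothing removes the discreteness. Chen \& Hall~\cite{ch} used it to improve the coverage of empirical likelihood intervals for quantiles, which otherwise coincide with sign-test intervals. Brown et al.~\cite{bhy} derived a smoothed sign test from a smoothed median. Maesono et al.~\cite{mml} proposed the statistics
$$\widetilde S=\sum_{i=1}^nK\Bigl(\frac{X_i}{h_n}\Bigr),\qquad
\widetilde W=\sum_{1\leq i\leq j\leq n}K\Bigl(\frac{X_i+X_j}{2h_n}\Bigr),$$
where $h_n>0$ is a bandwidth and $K(t)=\int_{-\infty}^tk(u)du$. Two-sample versions are treated by Moriyama \& Maesono~\cite{mm}.

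Throughout this paper a {\it kernel} $k$ is a bounded, integrable, even function with $\int k(u)du=1$. It may take negative values. Let us put
$$\widehat k(\xi)=\int e^{-i\xi u}k(u)du,\qquad A_{i,j}=\int K^i(u)k(u)u^jdu.$$
We say that $k$ has order at least $r$ if $1-\widehat k(\xi)=O(|\xi|^r)$ as $\xi\to0$. The bandwidth is nonrandom unless we say otherwise.

The null distributions of $\widetilde S$ and $\widetilde W$ depend on $F$. In \cite{mml} this dependence is removed, up to $o(n^{-1})$ for a fixed smooth $F$, by the choice of the kernel. The condition is $A_{1,1}=0$ for $\widetilde S$, and $A_{0,2}=0$ with $h_n=o(n^{-1/4})$ for $\widetilde W$. Both conditions force $k$ to take negative values, and this is regarded as harmless in \cite[Remark 3]{mml} and \cite[Remark 1]{mm}. From this point of view one could raise the order of the kernel without limit, and use larger and larger bandwidths for $\widetilde W$.

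However, the size of a test is a supremum over the null hypothesis, and an expansion for a fixed $F$ does not control it (see Romano~\cite{romano} for this distinction). Let us standardize the statistics by the null moments of the ordinary ones,
$$T_S=\frac{\widetilde S-n/2}{\sqrt{n/4}},\qquad
T_W=\frac{\widetilde W-n(n+1)/4}{\sqrt{n(n+1)(2n+1)/24}}.$$
Fix $0<\alpha<\frac12$, and let $c_n$ be any constants which tend to the normal quantile $z_{1-\alpha}$. This covers the normal and the Cornish--Fisher critical values. We say that the test which rejects when $T\geq c_n$ {\it keeps the level} if
$$\limsup_{n\to\infty}\ \sup_{F\in\mathcal F}P_F(T\geq c_n)\leq\alpha,$$
where $P_F$ is the probability under $H_0$. To our knowledge this property has not been examined for kernels with negative values.

We will show that $A_{1,1}=0$ always destroys the level of the smoothed sign test. The smoothed Wilcoxon's test behaves differently:
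\begin{quote}
{\it There is a kernel of order at least $r$ for which $T_W$ keeps the level if and only if $r\leq6$.}
\end{quote}
The negative half includes kernels of infinite order. The positive half rests on a sum-of-squares identity for the sixth-order central difference. As a consequence, the condition $h_n=o(n^{-1/4})$ can be relaxed to $h_n=o(n^{-1/6})$ while the level is kept. This is best possible among kernels with a finite sixth absolute moment. The statements on bandwidths are proved for $h_n\to0$ and $nh_n^2/\log n\to\infty$.

Section 2 deals with $\widetilde S$. Section 3 contains the main results on $\widetilde W$, and Section 4 evaluates the size for two familiar kernels. The longer proofs are collected in the Appendices.

\section{Asymptotic size of the smoothed sign test}

Let us define $J(u)=2K(u)-1$. This function is odd, bounded and Lipschitz, and $J(\pm\infty)=\pm1$. Under $H_0$ we may write $X_i=\varepsilon_iY_i$, where $Y_i=|X_i|$ and the $\varepsilon_i$ are independent fair signs, independent of $Y=(Y_1,\cdots,Y_n)$. Conditioning on $Y$ is a classical device; see Efron~\cite{efron} and Albers et al.~\cite{abz}. We denote the standard normal distribution function and density by $\Phi$ and $\phi$.

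The non-uniform Berry--Esseen inequality (see Chen \& Shao~\cite{cs}) states that, for independent centered $\zeta_i$ whose variances sum to $1$,
$$\Bigl|P\Bigl(\sum\zeta_i\geq y\Bigr)-\{1-\Phi(y)\}\Bigr|\leq C(1+|y|)^{-3}\sum E|\zeta_i|^3$$
with an absolute constant $C$. Applying it conditionally on $Y$, we get the following lemma.

\begin{lemma}\label{be}
Let $T=n^{-1/2}\sum\varepsilon_iw_i$, where the $w_i$ are functions of $Y$ with $|w_i|\leq M$, and put $\tau^2=n^{-1}\sum w_i^2$. With the convention $\Phi(x/0)=1$, we have for $x>0$
$$\bigl|P(T\geq x)-E\{1-\Phi(x/\tau)\}\bigr|\leq CM^3x^{-3}n^{-1/2}.$$
\end{lemma}

For $T_S$ we have $w_i=J(Y_i/h_n)$, and so $\tau\leq\|J\|_\infty$. If $F(x)=F_0(x/h_n)$ with a fixed $F_0\in\mathcal F$, then $\tau^2\to\int J^2dF_0$ in probability. This limit can be made arbitrarily close to $\|J\|_\infty^2$. Further, if $\int|uk(u)|du<\infty$, an integration by parts gives
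$$A_{1,1}=\frac14\int uJ(u)J'(u)du=\frac18\int\{1-J^2(u)\}du.$$
Since $J(0)=0$, this can vanish only if $|J|>1$ somewhere. Thus we have the following theorem.

\begin{theorem}\label{sign}
For every kernel and every sequence $h_n>0$,
$$\lim_{n\to\infty}\sup_{F\in\mathcal F}P_F(T_S\geq c_n)=1-\Phi\bigl(z_{1-\alpha}/\|J\|_\infty\bigr).$$
If $\int|uk(u)|du<\infty$ and $A_{1,1}=0$, this limit is larger than $\alpha$.
\end{theorem}

\section{Smoothed Wilcoxon's signed rank test}

Let us define
$$\gamma(x,y)=\frac12\Bigl\{J\Bigl(\frac{x+y}{2h_n}\Bigr)+J\Bigl(\frac{x-y}{2h_n}\Bigr)\Bigr\},\qquad
R_i=\sum_{j=1}^n\gamma(Y_i,Y_j)+\gamma(Y_i,Y_i).$$
The $R_i$ are smoothed ranks of the $Y_i$, and $|R_i|\leq(n+1)\|J\|_\infty$. Since
$J\{(X_i+X_j)/(2h_n)\}=\varepsilon_i\gamma(Y_i,Y_j)+\varepsilon_j\gamma(Y_j,Y_i)$, we have
\begin{equation}
T_W=\frac{\sum\varepsilon_iR_i}{(\sum i^2)^{1/2}},\qquad\tau^2=\frac{\sum R_i^2}{\sum i^2}.\label{rep}
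\end{equation}
For an arbitrary distribution function $F$ and $h>0$, let us define
$$\Gamma(F,h)=3\int\Bigl\{\int J\Bigl(\frac{x-y}{h}\Bigr)dF(y)\Bigr\}^2dF(x),$$
and let $\Gamma^*(k)$ be the supremum of $\Gamma(F,1)$ over all symmetric $F$.

The functional $\Gamma$ is an integral of a bounded continuous function against $F\times F\times F$, so it is continuous under weak convergence. Hence the supremum over $\mathcal F$ is also $\Gamma^*(k)$. By scaling, $\Gamma(F,h)\leq\Gamma^*(k)$ for every $h$ and every symmetric $F$. For a continuous $F$ we have $\Gamma(F,h)\to1$ as $h\to0$, and so $\Gamma^*(k)\geq1$.

Let $\widehat F$ put mass $1/(2n)$ at each of $\pm Y_1,\cdots,\pm Y_n$. Then
$$\sum_i\Bigl\{\sum_j\gamma(Y_i,Y_j)\Bigr\}^2=\frac{n^3}3\Gamma(\widehat F,2h_n),$$
and therefore, uniformly in the data and the bandwidth,
\begin{equation}
\tau^2=\Gamma(\widehat F,2h_n)+O(n^{-1})\leq\Gamma^*(k)+O(n^{-1}).\label{tau}
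\end{equation}
For $F(x)=F_0(x/(2h_n))$ with a fixed $F_0\in\mathcal F$, we have $\tau^2\to\Gamma(F_0,1)$ in probability. Thus Lemma \ref{be} gives the following theorem.

\begin{theorem}\label{size}
{\rm(i)} For every kernel and every sequence $h_n>0$,
$$\lim_{n\to\infty}\sup_{F\in\mathcal F}P_F(T_W\geq c_n)=1-\Phi\bigl(z_{1-\alpha}/\sqrt{\Gamma^*(k)}\bigr).$$
So $T_W$ keeps the level if and only if $\Gamma^*(k)=1$.\\
{\rm(ii)} Let the $X_i$ be independent and symmetric about $0$, not necessarily identically distributed, and let $h_n$ be any positive measurable function of $Y$. For $x\geq x_0>0$ we have
$$P(T_W\geq x)\leq1-\Phi\bigl(x/\sqrt{\Gamma^*(k)}\bigr)+Cn^{-1/2},$$
where $C$ depends only on $k$ and $x_0$.
\end{theorem}

\noindent
{\bf Remark 1} Writing $J_{ij}=J\{(X_i-X_j)/h\}$, we have
\begin{equation}
\Gamma(F,h)=E(J_{12}J_{13}+J_{21}J_{23}+J_{31}J_{32}).\label{triple}
\end{equation}
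If $k\geq0$, order the three points and let $p,q\in[0,1]$ be the values of $J$ at the two scaled gaps. The sum in (\ref{triple}) is at most $p+q-pq\leq1$, so nonnegative kernels keep the level. No such pointwise bound holds when $|J|>1$ somewhere, because the sum equals $J_{13}^2$ if $X_1=X_2$.\\

We first show that the order cannot exceed six. Let $B_h(x)=\int k(v)\{F(x-hv)-F(x)\}dv$ be the bias of the kernel estimator of $F$. For a continuous $F$ we have
\begin{equation}
\frac{\Gamma(F,h)-1}{12}=\int(2F-1)B_h\,dF+\int B_h^2\,dF.\label{split}
\end{equation}
The second term is nonnegative, and only the first can offset it. Near a point at which $f$ vanishes linearly, $B_h$ has order $h^2$ on a set of probability of order $h^2$. This contributes order $h^6$ to the second term, however high the order of the kernel is.

\begin{theorem}\label{lower}
Let us assume that $1-\widehat k(\xi)=o(\xi^6)$ as $\xi\to0$.\\
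{\rm(i)} For the density $f(x)=|x|e^{-x^2}$ we have
\begin{equation}
\liminf_{h\to0}h^{-6}\{\Gamma(F,h)-1\}>0.\label{excess}
\end{equation}
Hence $\Gamma^*(k)>1$, and $T_W$ does not keep the level.\\
{\rm(ii)} If in addition $\int u^6|k(u)|du<\infty$, then {\rm(\ref{excess})} also holds for the log-concave density $f(x)=\frac34(1-x^2)_+$.
\end{theorem}

Fix $h$ with $\Gamma(F,h)>1$. By weak continuity, the inequality survives convolution of $F$ with a narrow normal distribution. So the level is also exceeded along a scale family with a positive, infinitely differentiable density, which is log-concave in case (ii).\\

\noindent
{\bf Remark 2} Estimating the scale does not remove the excess. Suppose that $\Gamma(F_0,1)>1$ with $F_0\in\mathcal F$. Take the bandwidth $h_n\widehat\sigma$, where $h_n\to0$ and $\widehat\sigma$ is the sample median of the $Y_i$. Let $F$ be the mixture of $F_0(x/(2h_n))$ and the uniform distribution on $[-4,4]$, with weights $\frac13$ and $\frac23$. Then $\widehat\sigma\to1$ in probability. Since $\sup_u|J(u/s)-J(u)|\to0$ as $s\to1$, we get $\tau^2-\Gamma(F,2h_n)\to0$ in probability. The sum in (\ref{triple}) tends to $1$ unless all three points come from the first component. Hence $\tau^2\to1+\{\Gamma(F_0,1)-1\}/27>1$, and by Lemma \ref{be} the limiting rejection probability exceeds $\alpha$.\\

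Next we show that order six is attained. For $u>0$ let us define
$$q_u(x)=\frac1{60u}\bigl\{45I(|x|<u)-9I(|x|<2u)+I(|x|<3u)\bigr\},$$
where $I(\cdot)$ is the indicator function. The weights are those of the classical sixth-order central difference formula. With $t=u\xi$ we have
\begin{equation}
1-\widehat q_u(\xi)=1-\frac{45\sin t-9\sin2t+\sin3t}{30t}=\frac{16}{5t}\int_0^t\sin^6\frac s2\,ds\geq0.\label{sine}
\end{equation}
The following identity is the key to the construction.

\begin{lemma}\label{sos}
Let $g$ be a real Schwartz function with $\int g(x)dx=1$, and put $U(x)=\int_{-\infty}^xg(y)dy-\frac12$. Let $a,b,c$ be the integrals of $g$ over $[x-u,x]$, $[x,x+u]$ and $[x+u,x+2u]$, regarded as functions of $x$. Then we have
$$\int U^2\,(q_u*g-g)\,dx=\frac1{180u}\int(a+7b+c)(a-2b+c)^2dx.$$
\end{lemma}

If $g$ is a density, the lemma shows that the first term of (\ref{split}) is nonpositive for the kernel $q_u$. It does not control the second term. We avoid that term by building the {\it reciprocal} of $\widehat k$ from the $q_u$, and applying the lemma to $g=k*f$. Then $g$ may be negative, and its negative part has to be estimated. Let us put $\delta=10^{-4}$ and
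\begin{equation}
\Psi(\xi)=\int_0^1\{1-\widehat q_u(\xi)\}u^{-5/2}du,\qquad
k_*(x)=\frac1{2\pi}\int\frac{\cos\xi x}{1+\delta\Psi(\xi)}d\xi.\label{kstar}
\end{equation}

\begin{theorem}\label{upper}
The function $k_*$ is a continuous kernel which decreases faster than any power of $|x|$, and it satisfies $A_{0,2}=A_{0,4}=0$ and $A_{0,6}=8\delta/7$. For this kernel,
$$\Gamma(F,h)\leq1$$
for every distribution function $F$ and every $h>0$. Hence $\Gamma^*(k_*)=1$, and $T_W$ keeps the level.
\end{theorem}

It remains to see what the order means for the Edgeworth expansion. Let $H_3(x)=x^3-3x$.

\begin{theorem}\label{edge}
Let $k$ be any kernel, and let $F\in\mathcal F$ have a bounded continuous density. Let us assume that
\begin{equation}
h_n\to0,\qquad nh_n^2/\log n\to\infty,\label{band}
\end{equation}
and put $\Delta_n=\Gamma(F,2h_n)-1$. Then, uniformly in $x$,
$$P_F(T_W\leq x)=\Phi(x)+\frac3{20n}H_3(x)\phi(x)-\frac{\Delta_n}2x\phi(x)+o(n^{-1}+|\Delta_n|).$$
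\end{theorem}

\noindent
{\bf Remark 3} The term $3H_3\phi/(20n)$ is the one known for the ordinary Wilcoxon's statistic (Fellingham \& Stoker~\cite{fs}, Pr\'a\v{s}kov\'a~\cite{pr}). It differs from the term with coefficient $-7/20$ printed in Theorem 9 of \cite{mml}, and we do not use that formula.\\

Combining Theorems \ref{lower}, \ref{upper} and \ref{edge}, we obtain the exact upper limit for the bandwidth.

\begin{theorem}\label{limit}
Let us assume {\rm(\ref{band})}.\\
{\rm(i)} Let $k=k_*$ and $h_n=o(n^{-1/6})$. If $F\in\mathcal F$ and both $f$ and $f^{(5)}$ are bounded, then, uniformly in $x$,
$$P_F(T_W\leq x)=\Phi(x)+\frac3{20n}H_3(x)\phi(x)+o(n^{-1}).$$
{\rm(ii)} Let $k$ be a kernel with $\int u^6|k(u)|du<\infty$ for which $T_W$ keeps the level. If the values of $P_F(T_W\leq1)$ for $F=N(0,1)$ and $F=N(0,4)$ differ by $o(n^{-1})$, then $h_n=o(n^{-1/6})$.
\end{theorem}

Take the kernel $k_*$, a bandwidth as in (i), and $c_n=z_{1-\alpha}-3H_3(z_{1-\alpha})/(20n)$. The rejection probability is then $\alpha+o(n^{-1})$ for each density in (i), and at most $\alpha+O(n^{-1/2})$ uniformly over $\mathcal F$. Part (ii) rules out any distribution-free approximation with residual term $o(n^{-1})$ for larger bandwidths in the range (\ref{band}), whatever its form.

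This restriction comes from the level alone. If the level is given up, the proof of (i) allows $h_n=o(n^{-1/r})$ for a kernel of even order $r$ with a finite $r$-th absolute moment, when $f^{(r-1)}$ is bounded.

\section{Numerical examples}

The values in this section are computed from the formulas above, without simulation. For the smoothed sign test, \cite{mml} uses the kernel
$$k(u)=(a_0-a_1|u|)I(|u|\leq1),\qquad a_0=\frac{\sqrt{105}-3}4,\quad a_1=\frac{\sqrt{105}-5}2,$$
which satisfies $A_{1,1}=0$. Here $\|J\|_\infty=a_0^2/a_1\approx1.251$. By Theorem \ref{sign}, the limiting size is about $0.094$ when $\alpha=0.05$, and about $0.031$ when $\alpha=0.01$.

For the smoothed Wilcoxon's test, Remark 4 of \cite{mml} suggests a fourth-order modification of a given kernel (see Jones \& Signorini~\cite{js}). The usual modification of the Epanechnikov kernel is
$$k(u)=\frac{15}{32}(3-7u^2)(1-u^2)I(|u|\leq1).$$
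Put $s=\sqrt{3/7}$, so that $J(s)=12s/7$ and $J(2s)=J(3s)=1$. If $F$ is uniform on the four points $\pm s/2,\pm3s/2$, then
$$\Gamma(F,1)=\frac3{32}\Bigl\{1+\Bigl(2+\frac{12s}7\Bigr)^2\Bigr\}\approx1.0077.$$
Thus this kernel does not keep the level, although its order is only four. For $\alpha=0.05$ its limiting size is at least $0.0506$.\\

\noindent
{\bf Remark 4} The excess exhibited in the second example is small, and Theorem \ref{lower} gives no lower bound for the excess that is uniform over kernels. The kernel $k_*$ serves to show that the limit six is attained, and its constants are not tuned for practice. We do not know whether the fourth-order Gaussian kernel keeps the level. All our negative results concern critical values which do not depend on the data. They do not apply to the test calibrated by the conditional distribution of (\ref{rep}) given $Y$.

\section{Appendices}

{\bf Proof of Theorem \ref{lower}} In both cases we show that the first term of (\ref{split}) is $o(h^6)$, and that the second is at least a positive multiple of $h^6$ for small $h$.

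(i) The assumption and the boundedness of $\widehat k$ imply $|1-\widehat k(\xi)|\leq C\xi^6$ for all $\xi$. Two integrations by parts give
$$\xi^2\widehat f(\xi)=-2-2\int_0^\infty(xe^{-x^2})''\cos\xi x\,dx.$$
So $\xi^2\widehat f(\xi)$ is bounded and tends to $-2$ as $|\xi|\to\infty$. We have
\begin{equation}
B_h(x)=\frac1{2\pi}\int\frac{\widehat k(h\xi)-1}{i\xi}\widehat f(\xi)e^{i\xi x}d\xi,\label{fourier}
\end{equation}
because both sides vanish at $-\infty$ and, by Fourier inversion, have the same derivative.

Although $f$ has a corner at $0$, the function
$$w(x)=\{2F(x)-1\}f(x)=x(e^{-x^2}-e^{-2x^2})$$
is a Schwartz function. By (\ref{fourier}) and dominated convergence,
$$\Bigl|\int wB_h\,dx\Bigr|\leq\frac1{2\pi}\int\frac{|1-\widehat k(h\xi)|}{|\xi|}|\widehat w(\xi)|d\xi=o(h^6).$$
Next we put $\eta=h\xi$ in (\ref{fourier}). Since $\{1-\widehat k(\eta)\}/\eta^3$ is integrable, we get for each $y$
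$$h^{-2}B_h(hy)\ \to\ e(y)=\frac1\pi\int\frac{1-\widehat k(\eta)}{i\eta^3}e^{i\eta y}d\eta.$$
The function $e$ is continuous. It is not identically zero, because $\widehat k(\eta)\to0$ as $|\eta|\to\infty$. Fatou's lemma gives
$$\liminf_{h\to0}h^{-6}\int B_h^2\,dF\geq\int e^2(y)|y|dy>0.$$

(ii) Now $A_{0,2}=A_{0,4}=A_{0,6}=0$. The first term of (\ref{split}) equals $\int k(v)\ell(hv)dv$, where
$$\ell(v)=\int\{F(x)-\tfrac12\}\{F(x+v)+F(x-v)-2F(x)\}dF(x)$$
is bounded and even. On $[-1,1]$ we have $F-\frac12=p$, where $p(x)=\frac34x-\frac14x^3$. We replace $F(x\pm v)-\frac12$ by $p(x\pm v)$ and correct at the two ends of the support. For $0\leq v\leq1$ this gives
$$\ell(v)=v^2\int_{-1}^1pp'p''dx+2\int_0^v(pp')(1-s)\{\tfrac12-p(1+v-s)\}ds.$$
Here $(pp')(1-s)=\frac34s-\frac38s^2+O(s^3)$ and $\frac12-p(1+t)=\frac34t^2+\frac14t^3$. So the last integral is a polynomial in $v$ which starts with $v^4$, and its coefficient of $v^5$ is
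$$\frac34\cdot\frac14\cdot\frac1{20}-\frac38\cdot\frac34\cdot\frac1{30}=0.$$
Hence, on the whole line, $\ell(v)$ differs from a linear combination of $v^2,v^4,v^6$ by at most $C\min(|v|^7,v^6)$. By dominated convergence the first term of (\ref{split}) is $o(h^6)$.

Since $0\leq F(-1+s)\leq\frac34s^2$ for all $s$, dominated convergence also gives
$$h^{-2}B_h(-1+hy)\ \to\ e(y)=\frac34\int k(v)\{(y-v)_+^2-y_+^2\}dv.$$
For $y>0$ we have $e''(y)=\frac32\{K(y)-1\}$, which is not zero for small $y$. By Fatou's lemma,
$$\liminf_{h\to0}h^{-6}\int B_h^2\,dF\geq\frac32\int_0^\infty e^2(y)y\,dy>0.$$
This completes the proof.\\

\noindent
{\bf Proof of Lemma \ref{sos}} We use the third moment of the increments,
$$D(v)=\int\{U(x+v)-U(x)\}^3dx,$$
as in the K\'arm\'an--Howarth relation for Burgers' equation. We have $U(\pm\infty)=\pm\frac12$ and $\int U^2g\,dx=\frac1{12}$. Expanding the square and integrating the cross term by parts, we get
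\begin{align*}
\tfrac13D'(v)&=\int\{U(x)-U(x-v)\}^2g(x)dx\\
&=\frac1{12}-\frac14+\int U^2(x)\{g(x-v)+g(x+v)\}dx\\
&=\int U^2(x)\{g(x+v)+g(x-v)-2g(x)\}dx.
\end{align*}
We integrate over $0<v<ju$ for $j=1,2,3$, and combine the results with the weights of $q_u$. This gives
$$\int U^2(q_u*g-g)dx=\frac{45D(u)-9D(2u)+D(3u)}{180u}.$$
On the other hand,
$$(a+7b+c)(a-2b+c)^2=(a+b+c)^3-27b^2(a+c)+27b^3.$$
By translation invariance, the integrals of $(a+b+c)^3$ and $b^3$ are $D(3u)$ and $D(u)$, and
$$\int b^2(a+c)dx=\int(ab^2+a^2b)dx=\frac{D(2u)-2D(u)}3.$$
So the integral of the left-hand side is $D(3u)-9D(2u)+45D(u)$, and the lemma follows.\\

\noindent
{\bf Proof of Theorem \ref{upper}} We divide the proof into four steps.

{\it Step 1. Regularity and moments.} By (\ref{sine}), $\Psi\geq0$ and $\Psi(\xi)=\xi^6/630+O(\xi^8)$ near $0$. Also
$$\Psi(\xi)=|\xi|^{3/2}\int_0^{|\xi|}\{1-\widehat q_1(t)\}t^{-5/2}dt,$$
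so that $1+\delta\Psi(\xi)\geq c(1+|\xi|)^{3/2}$ for some $c>0$. Differentiating (\ref{kstar}) under the integral, we see that $\Psi^{(j)}$ is bounded for each $j\geq2$ and that $|\Psi'(\xi)|\leq C|\xi|$. Therefore $1/(1+\delta\Psi)$ and each of its derivatives are $O\{(1+|\xi|)^{-3/2}\}$, and hence integrable. It follows that $k_*$ is continuous, that $x^jk_*(x)$ is bounded for every $j$, and that $\widehat k_*=1/(1+\delta\Psi)$. The moments are read off from $\widehat k_*(\xi)=1-\delta\xi^6/630+O(\xi^8)$.

{\it Step 2. An exact formula for $\Gamma$.} By scaling and weak continuity, we may assume that $h=1$ and that $F$ has a Schwartz density $f$. Then $g=k_**f$ is a Schwartz function with integral $1$, and $\widehat f=(1+\delta\Psi)\widehat g$ means that
\begin{equation}
f=g+\delta\int_0^1(g-q_u*g)u^{-5/2}du.\label{resolvent}
\end{equation}
The integral converges in $L^1$ and uniformly, since $g-q_u*g=O(u^2)$ in both norms. With $U$ as in Lemma \ref{sos}, we have $\Gamma(F,1)=12\int U^2f\,dx$ and $1=12\int U^2g\,dx$. So the lemma gives
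\begin{equation}
1-\Gamma(F,1)=\frac\delta{15}\int_0^1u^{-7/2}\int(a+7b+c)(a-2b+c)^2dx\,du.\label{exact}
\end{equation}
Let $\|\cdot\|_3$ be the $L^3(dx)$ norm and $t_-=\max(-t,0)$, and put
$$\omega(u)=u^{-1}\|a-2b+c\|_3,\qquad N=\|g_-\|_3.$$
Note that $\omega(u)\leq4\|g\|_3$. Since $t=|t|-2t_-$, we have
$$a+7b+c\geq|a-2b+c|-2(a_-+7b_-+c_-).$$
Each of $a_-,b_-,c_-$ has norm at most $uN$. By H\"older's inequality, the inner integral in (\ref{exact}) is at least $u^3\omega^2(u)\{\omega(u)-18N\}$.

Let $\mu$ be the probability measure $\frac12u^{-1/2}du$ on $(0,1)$. Using $\int\omega^3d\mu\geq\int\omega^2d\mu\int\omega\,d\mu$, we obtain
\begin{equation}
1-\Gamma(F,1)\geq\frac{2\delta}{15}\Bigl(\int\omega^2d\mu\Bigr)\Bigl(\int\omega\,d\mu-18N\Bigr).\label{reduce}
\end{equation}

{\it Step 3. The negative part of $g$.} We will show that
\begin{equation}
N\leq70\,\delta\,\omega(v)\qquad\mbox{for every }\tfrac18\leq v\leq\tfrac14.\label{negative}
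\end{equation}
For an even function $\lambda$ with $\int y^2|\lambda(y)|dy<\infty$, let us define
$$\mathcal A_\lambda g(x)=\frac12\int\{2g(x)-g(x+y)-g(x-y)\}\lambda(y)dy.$$
Then (\ref{resolvent}) reads $f=g+\delta\mathcal A_\nu g$, where $\nu(y)=\int_0^1q_u(y)u^{-5/2}du$. With $m_j(y)=\{(j/|y|)^{5/2}-1\}_+$ we have
$$150\nu(y)=45m_1(y)-9m_2(y)+m_3(y).$$
Since $35<9\cdot2^{5/2}-3^{5/2}<36$, it follows that
$$150\nu(y)\geq\begin{cases}9|y|^{-5/2}-37&(0<|y|<1),\\-28&(0<|y|<2),\\0&(|y|\geq2).\end{cases}$$
Let us put
$$\chi(y)=I(|y|<33v/2)-33I(|y|<v/2),\qquad\lambda=\nu+\frac{28}{150}\chi.$$
We claim that $\lambda\geq0$. For $|y|\geq v/2$ this holds because $33v/2>2$. For $|y|<v/2\leq\frac18$ we have $150\lambda\geq9\cdot8^{5/2}-37-28\cdot32>0$.

Since $\int\chi(y)dy=0$, we have $\mathcal A_\chi g=-\chi*g$, and so
\begin{equation}
g+\delta\mathcal A_\lambda g=f-\frac{28\delta}{150}\chi*g.\label{positive}
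\end{equation}
We now use the standard truncation argument for maximum principles. The function $\beta(t)=-(t_-)^2$ is nondecreasing and nonpositive. Therefore $\int\beta(g)f\,dx\leq0$, and
$$\int\beta(g)\mathcal A_\lambda g\,dx=\frac12\iint\{\beta(g(x+y))-\beta(g(x))\}\{g(x+y)-g(x)\}\lambda(y)\,dx\,dy\geq0.$$
Multiplying (\ref{positive}) by $\beta(g)$ and integrating, we get
$$N^3\leq\frac{28\delta}{150}N^2\|\chi*g\|_3.$$
Let $M(x)$ be the integral of $g$ over $[x-v/2,x+v/2]$. Then
$$\chi*g(x)=\sum_{j=1}^{16}\{M(x+jv)-2M(x)+M(x-jv)\}.$$
A second difference with step $jv$ is a sum of $j^2$ translates of the second difference with step $v$, counted with multiplicity. Each translate has norm $v\omega(v)$. Hence
$$\|\chi*g\|_3\leq1496\,v\,\omega(v)\leq374\,\omega(v).$$
Since $28\cdot374/150<70$, we have (\ref{negative}).

{\it Step 4. Conclusion.} We have $\mu([\frac18,\frac14])=\frac12-8^{-1/2}>\frac17$. By (\ref{negative}),
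$$\int\omega\,d\mu\geq\frac N{490\,\delta}\geq20N.$$
So the right-hand side of (\ref{reduce}) is nonnegative, and $\Gamma(F,1)\leq1$.\\

\noindent
{\bf Proof of Theorem \ref{edge}} The method is that of Albers et al.~\cite{abz}: we expand conditionally on $Y$, after checking that the scores are spread out. The constants below may depend on $f$ and $k$.

{\it Step 1. Moments of $\tau^2$.} Let us write $R_i=\sum_j\gamma_{ij}$, where $\gamma_{ij}=\gamma(Y_i,Y_j)$ for $j\neq i$ and $\gamma_{ii}=2\gamma(Y_i,Y_i)$. As $h_n\to0$, the bounded variables $\gamma_{ij}$ tend almost surely to $I_{ij}=I(Y_i\geq Y_j)$. Since $\sum_jI_{ij}$ is the rank of $Y_i$, we have
$$\tau^2-1=\frac{\sum_{i,j,l}Z_{ijl}}{\sum i^2},\qquad Z_{ijl}=\gamma_{ij}\gamma_{il}-I_{ij}I_{il}.$$
There are only finitely many patterns of equalities among $i,j,l$, so $\max EZ_{ijl}^2\to0$. For distinct indices $EZ_{ijl}=\Delta_n/3$, and in particular $\Delta_n\to0$. Only $O(n^2)$ triples have a repeated index, and only $O(n^5)$ pairs of triples share an index. Hence
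\begin{equation}
E(\tau^2-1)=\Delta_n+o(n^{-1}),\qquad E(\tau^2-1)^2=\Delta_n^2+o(n^{-1}).\label{moments}
\end{equation}
Also $\max_iE|R_i-\sum_jI_{ij}|=o(n)$. So $\kappa=\sum R_i^4/(\sum R_i^2)^2$ satisfies $n\kappa\to\frac95$ in probability.

{\it Step 2. Spread of the scores.} We show that, for some $\rho>0$, the following event $\Omega_n$ has probability $1-o(n^{-1})$: at least $\rho n$ of the $R_i$ are at mutual distances at least $\rho$.

Choose a compact interval $Q\subset(0,\infty)$ of length $|Q|>0$ on which $f\geq f_0>0$. The derivative of $E\gamma(x,Y_1)$ is $2\int k(v)f(x-2h_nv)dv$, and it is at least $f_0$ on $Q$ for large $n$. Given $Y_i,Y_j\in Q$, we have
$$\frac{R_i-R_j}{Y_i-Y_j}=\sum_{l\neq i,j}\frac{\gamma(Y_i,Y_l)-\gamma(Y_j,Y_l)}{Y_i-Y_j}+O(h_n^{-1}),$$
because the remaining terms of $R_i-R_j$ add up to
$$J\Bigl(\frac{Y_i-Y_j}{2h_n}\Bigr)+J\Bigl(\frac{Y_i}{h_n}\Bigr)-J\Bigl(\frac{Y_j}{h_n}\Bigr).$$
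The summands are conditionally independent, are bounded by $\|k\|_\infty/h_n$, and have mean at least $f_0$. By Hoeffding's inequality, outside an event of probability $O(n^2e^{-cnh_n^2})=o(n^{-1})$ we have
$$|R_i-R_j|\geq\tfrac12f_0n|Y_i-Y_j|\qquad\mbox{for all }Y_i,Y_j\in Q.$$
Divide $Q$ into $n$ equal cells. Each cell contains some $Y_i$ with probability at least $1-e^{-2f_0|Q|}$. By the bounded differences inequality, a fixed positive fraction of the cells is occupied, except with exponentially small probability. We take one point from each occupied cell of odd index, or of even index, whichever gives more points. These points are at least $|Q|/n$ apart, and the claim follows.

{\it Step 3. Conditional expansion.} On $\Omega_n$, $\sum R_i^2$ lies between two positive multiples of $n^3$. So $\tau$ is bounded away from $0$ and $\infty$, and $n\kappa$ is bounded. The conditional characteristic function of $T_W/\tau$ is $\varphi(t)=\prod\cos(\vartheta R_i)$, where $\vartheta=t/(\sum R_i^2)^{1/2}$.

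For $|y|\leq1$ we have $\log\cos y=-y^2/2-y^4/12+O(y^6)$ and $\log\cos y\leq-y^2/2$. Hence, for a small $c>0$ and $|t|\leq c\sqrt n$,
$$\Bigl|\varphi(t)-e^{-t^2/2}\Bigl(1-\frac{\kappa t^4}{12}\Bigr)\Bigr|\leq Cn^{-2}(t^6+t^8)e^{-t^2/2}.$$
For $c\sqrt n\leq t\leq n^{5/4}$ we have $c'/n\leq\vartheta\leq Cn^{-1/4}$. Let $0<\eta<1$, and consider the points $r$ with $|r|\leq(n+1)\|J\|_\infty$ for which $\vartheta r$ is within $\eta$ of a multiple of $\pi$. They are covered by at most $C\vartheta n$ intervals of length $2\eta/\vartheta$. These intervals contain at most
$$C\vartheta n\Bigl(\frac{2\eta}{\vartheta\rho}+1\Bigr)=Cn\Bigl(\frac{2\eta}\rho+\vartheta\Bigr)$$
of the separated scores. This is at most $\rho n/2$ for a small fixed $\eta$ and large $n$. Thus $|\varphi(t)|\leq(\cos\eta)^{\rho n/2}$ in this range.

By Esseen's smoothing inequality (Feller~\cite[Section XVI.3]{feller}), uniformly in $x$ and on $\Omega_n$,
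$$P(T_W\leq x\,|\,Y)=\Phi(x/\tau)+\frac\kappa{12}H_3(x/\tau)\phi(x/\tau)+O(n^{-5/4}).$$
Also, uniformly in $x$ and on $\Omega_n$,
$$\Phi(x/\tau)=\Phi(x)-\tfrac12(\tau^2-1)x\phi(x)+O\{(\tau^2-1)^2\}.$$
We take expectations. Since $\tau$ is bounded, the complement of $\Omega_n$ contributes $o(n^{-1})$. Now (\ref{moments}), the limit of $n\kappa$ and bounded convergence give the theorem.\\

\noindent
{\bf Proof of Theorem \ref{limit}} (i) The moments of $k_*$ of degrees $1,\cdots,5$ vanish, so Taylor's formula gives $\|B_h\|_\infty=O(h^6)$. By (\ref{split}), $\Delta_n=O(h_n^6)=o(n^{-1})$, and Theorem \ref{edge} applies.

(ii) By Theorem \ref{lower}, the moments $A_{0,2},A_{0,4},A_{0,6}$ are not all zero. Let $r\in\{2,4,6\}$ be the first index with $A_{0,r}\neq0$. For $F=\Phi$ we have
$$B_h=\frac{A_{0,r}h^r}{r!}\phi^{(r-1)}+o(h^r)$$
uniformly, and so by (\ref{split})
$$\Gamma(\Phi,h)-1=\frac{24A_{0,r}C_r}{r!}h^r+o(h^r),\qquad C_r=\int(\Phi-\tfrac12)\phi^{(r-1)}\phi\,dx.$$
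Integrations by parts give
$$C_2=-\frac12\int\phi^3dx,\qquad C_4=\frac52\int\phi(\phi')^2dx,\qquad C_6=-\frac72\int\phi(\phi'')^2dx,$$
and none of these is zero. For $N(0,1)$ and $N(0,4)$, the values of $\Delta_n$ are $\Gamma(\Phi,2h_n)-1$ and $\Gamma(\Phi,h_n)-1$. By Theorem \ref{edge}, the two probabilities differ by
$$-\frac{12\phi(1)A_{0,r}C_r}{r!}(2^r-1)h_n^r+o(n^{-1}+h_n^r).$$
This is $o(n^{-1})$ only if $h_n^r=o(n^{-1})$. Since $r\leq6$ and $h_n\to0$, we conclude that $h_n=o(n^{-1/6})$.

\end{document}
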